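# A Tight Trade-off between Iterations and Oracle Calls for Black-Box Least Squares under the Overparameterization Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many sequential iterations $N$ and oracle calls $T$ are needed to solve a consistent stochastic least-squares problem, when each call returns the exact loss of a fresh random equation at two points. The rows have squared norm at most $L$, some solution has norm at most $R$, and query and output points are unrestricted. In dimension $d\ge21\sqrt T$, the smallest error that can be guaranteed with probability $1/2$ equals, up to logarithmic factors,
$$LR^2\left(\frac1{N^2T^{1/3}}+\frac1{\sqrt T}\right).$$
For accuracy $\varepsilon$ and $\kappa=LR^2/\varepsilon$, the high-dimensional oracle complexity is therefore $\tilde\Theta(\kappa^2)$, and $\tilde\Theta(\kappa^{1/6})$ iterations are necessary and sufficient to attain it. The lower bound covers all randomized algorithms. The upper bound is attained by a two-level accelerated method with $l_2$ randomization.

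## 1 Introduction

A gradient-free method is judged both by its total number of oracle calls and by its number of sequential iterations, since calls within one iteration can be made in parallel. Batching is especially effective in overparameterized problems, where one point minimizes all sample losses and the sampling noise vanishes at that point.

Lobanov and Gasnikov [1] proposed the accelerated method AZO-SGD for smooth convex problems of this kind. When the gradient noise at the solution is zero, their Theorem 2 states $N=O(\sqrt\kappa)$ iterations and $T=O(\kappa)$ calls, and they describe both estimates as optimal. Their model example is a consistent linear system, on which they observe that larger batches reduce the number of iterations.

We ask how far these estimates can be improved on that class of problems, with the same two-point oracle and with no constraint on query or output points. Our contributions are the following.

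- We give a method whose error is $\tilde O\big(LR^2(N^{-2}T^{-1/3}+T^{-1/2})\big)$ on consistent least-squares problems of any dimension. The usual accelerated term $LR^2/N^2$ is thus divided by $T^{1/3}$.
- We prove a matching lower bound, up to logarithms, for $d\ge21\sqrt T$. It needs no span assumption and no adversarial noise. It also shows that the estimate $T=O(\kappa)$ in [1] cannot hold as stated.
- We find the optimal number of iterations for every batch size $B$ in high dimension. Up to logarithms, it decreases like $1/B$ until $B=\kappa^{11/6}$, and then like $B^{-1/7}$ until it reaches one.

### 1.1 Related works

*Overparameterized problems.* For smooth convex losses with sample gradients, the optimal error under interpolation is $LR^2(1/N^2+1/T)$ [2]. Federated versions, including quadratic populations, are treated in [3]. With two-point feedback, [4] obtains the rate $O(d/T)$ and a critical batch size for SGD. Its lower bound concerns constant-step SGD only.

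*Lower bounds.* The number of function evaluations is studied in [5, 6, 7]. The term $T^{-1/2}$ below comes from a dimension argument of the same kind as in [5, 6], and our main contribution is the joint term in $N$ and $T$. Round lower bounds for highly smooth functions, logarithmic in $d$, appear in [8]. Lower bounds for linear systems [9, 10] count matrix–vector products. They do not apply directly here, because one iteration may probe our hard instance in many more directions than its dimension.

*Techniques.* Our algorithm combines random projection for regression [11], covariance estimation from projections [12], two levels of sketching in the spirit of [13], and the analysis of AC-SA from [2, 14]. The lower bound is a continuous analogue of pointer chasing [15]. Revealing extra information to restore regularity is an idea from lifting theorems [16]. Lemma 6 adapts approximate subordination for random matrices [17, 18], and the proof of Lemma 4 follows the symmetrization method of [19].

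### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{Re}X=(X+X^*)/2$. For a random vector, $\operatorname{Var}y=\mathbb E\|y-\mathbb Ey\|^2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Terms $o(1)$ tend to zero as $T\to\infty$, uniformly in all other parameters. A tilde hides powers of $\ln T$ or $\ln\kappa$.

### 1.3 Paper Organization

Section 2 defines the problem and the oracle. Section 3 gives the algorithm, and Section 4 gives the lower bound. Section 5 treats finite systems and batch sizes, and Section 6 concludes. The two theorems are proved in the Appendix.

## 2 Technical Preliminaries

We consider
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\mathbb E f(x,\xi)\Big\},\qquad f(x,\xi)=\tfrac12(\langle a,x\rangle-b)^2,\quad \xi=(a,b).\tag{1}$$
The distribution of $\xi$ is unknown.

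### 2.1 Assumptions on the Objective Function

**Assumption 1.** Almost surely, $\|a\|^2\le L$.

**Assumption 2.** There is $x^*$ with $\|x^*\|\le R$ such that $b=\langle a,x^*\rangle$ almost surely.

Each loss is then non-negative, convex and $L$-smooth. The assumptions of [1] hold with $f^*=0$ and $\sigma_*=0$.

### 2.2 Assumptions on the Oracle

**Definition 1 (Two-point oracle).** A call specifies $x,x'\in\mathbb R^d$. The oracle draws a fresh independent $\xi$ and returns $f(x,\xi)$ and $f(x',\xi)$.

**Definition 2.** An $(N,T)$-algorithm makes at most $T$ calls in at most $N$ iterations. The calls of an iteration, and their number, may depend on internal randomness and on the answers of earlier iterations. The output is any point $\hat x\in\mathbb R^d$.

Let $\mathcal E_d(N,T)$ be the infimum of all $\varepsilon$ for which some $(N,T)$-algorithm satisfies $\mathbb P(f(\hat x)\le\varepsilon)\ge1/2$ on every problem (1) obeying Assumptions 1 and 2.

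## 3 Two-Level Accelerated Zero-Order SGD

By rescaling we may take $L=R=1$. Put
$$m=\lceil\sqrt T\rceil,\qquad k=\lceil T^{1/3}\rceil,\qquad\lambda=\frac{\ln^2T}{k},\qquad J=\lceil10\ln T\rceil .$$
Draw $\Pi\in\mathbb R^{m\times d}$ and $S\in\mathbb R^{k\times m}$ with independent centered Gaussian entries of variances $1/m$ and $1/k$. We search over the points
$$x(p,q)=\Pi^\top(p+S^\top q),\qquad p\in\mathbb R^m,\ q\in\mathbb R^k.$$
With $h=\Pi a$ and $s=Sh$, the residual at such a point is $r(p,q)=\langle h,p\rangle+\langle s,q\rangle-b$.

Central differences are exact for quadratics. Hence one call produces any one of
$$\mathbf g^p=r(p,q)\langle h,u'\rangle u',\qquad \mathbf g^q=r(p,q)\langle s,u\rangle u+\lambda q,\qquad Z=r(0,v)\langle s,u\rangle uv^\top .$$
Here $u'$ is uniform on the sphere of radius $\sqrt m$ in $\mathbb R^m$, and $u,v$ are independent and uniform on the sphere of radius $\sqrt k$ in $\mathbb R^k$. Set
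$$n=\Big\lfloor\frac{\min\{N,T^{1/6}\}}{J+1}\Big\rfloor-1,$$
and, if $n\ge1$,
$$B=\Big\lfloor\frac T{2(n+1)(J+1)}\Big\rfloor,\qquad \sigma=\frac{80m}B,\qquad\eta=\min\Big\{\frac1{8\lambda},\frac1{16\sigma n}\Big\}.$$

**Algorithm 1 (Two-Level AZO-SGD).**

1. Average $\lfloor T/2\rfloor$ copies of $Z$. Let $\hat\Sigma$ be the symmetric part of the average, and let $\hat M=\hat\Sigma+\lambda I$. If $\hat M$ is singular, output $0$.
2. If $n<1$, average $\lfloor T/2\rfloor$ copies of $\mathbf g^q(0,0)$ in the same iteration. Call the average $\bar{\mathbf g}$, output $x(0,-\hat M^{-1}\bar{\mathbf g})$, and stop.
3. Define $\mathrm{Inner}(p)$ as follows. Start from $q_0=0$ and make $J$ steps $q_{j+1}=q_j-\hat M^{-1}\bar{\mathbf g}_j$, where $\bar{\mathbf g}_j$ averages $B$ copies of $\mathbf g^q(p,q_j)$. Return $q_J$.
4. Set $p_0=v_0=0$. For $t=1,\dots,n$:
   - set $y_t=\frac{t-1}{t+1}p_{t-1}+\frac2{t+1}v_{t-1}$ and compute $q=\mathrm{Inner}(y_t)$;
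   - let $\mathbf g_t$ be the average of $B$ copies of $\mathbf g^p(y_t,q)$;
   - let $v_t$ be the projection of $v_{t-1}-\eta t\,\mathbf g_t$ onto the ball of radius $2$;
   - set $p_t=\frac{t-1}{t+1}p_{t-1}+\frac2{t+1}v_t$.
5. Output $x(p_n,\mathrm{Inner}(p_n))$.

The method makes at most $T$ calls. It uses one iteration if $n<1$, and $(n+1)(J+1)\le N$ iterations otherwise.

**Theorem 1 (Convergence of Algorithm 1).** *There are absolute constants $C,T_0$ such that, under Assumptions 1 and 2, for all $d,N\ge1$ and $T\ge T_0$, Algorithm 1 satisfies*
$$f(\hat x)\le CLR^2\left(\frac{\ln^4T}{N^2T^{1/3}}+\frac{\ln T}{\sqrt T}\right)$$
*with probability at least $3/4$.*

About $k^3$ calls suffice to learn the $k$-dimensional Hessian in $q$ to accuracy $\lambda$. Minimizing over $q$ then leaves a function of $p$ whose smoothness constant is only $2\lambda$. Unlike the iterates of AZO-SGD, the output may lie outside the ball of radius $R$. The proof is in Appendix B.

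## 4 Main Result

Both terms of Theorem 1 are necessary.

**Theorem 2.** *There are absolute constants $c,T_0$ such that, for all $N\ge1$, $T\ge T_0$ and $d\ge21\sqrt T$,*
$$\mathcal E_d(N,T)\ge cLR^2\left(\frac1{N^2T^{1/3}\ln^2T}+\frac1{\sqrt T}\right).$$

**Corollary 1.** *Let $\kappa=LR^2/\varepsilon$ be sufficiently large and let $d\ge21\kappa^{3/2}$. The least number of calls with which $N$ iterations reach accuracy $\varepsilon$ is*
$$\tilde\Theta\left(\max\left\{\kappa^2,\ \frac{\kappa^3}{N^6}\right\}\right).$$

The corollary follows by solving the two theorems for $T$. A non-adaptive method needs $\tilde\Theta(\kappa^3)$ calls. Additional iterations reduce this number until $N$ reaches $\tilde\Theta(\kappa^{1/6})$, after which they save at most logarithmic factors.

The hard instance for the first term consists of two blocks of equations,
$$x_2=zUx_1,\qquad x_1=Vx_2+w,$$
where $U,V$ are random unitary $k\times k$ matrices and $z$ is close to $1$. Its solution satisfies $x_1=\sum_{j\ge0}(zVU)^jw$. Each call concerns one of the two matrices and supplies $O(1)$ Fisher information about it. We show that, while $T$ is somewhat below $k^3$, one iteration increases the expected squared norm of the posterior mean of $x_1$ by only $O(1)$. This is the same gain as learning a bounded number of terms of the series. The proof is in Appendix C.

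**Remark 1 (The oracle estimate of [1]).** On our instances both the sample gradient and its central-difference estimate vanish at $x^*$. Theorem 2 of [1] would therefore give $T=O(\kappa)$, whereas $T=\Omega(\kappa^2)$ is necessary. When gradients are replaced by two-point estimates, all three variance terms in Lemma 2 of [1] acquire a factor $d$. The proof there inserts this factor only in the term containing $\sigma_*^2$.

## 5 Model Example

The example in [1] is a finite system with more unknowns than equations. Theorem 2 also holds for such systems, provided that they may be large.

To see this, draw $m'$ independent equations from the hard distribution. The calls hit distinct equations except with probability $T^2/m'$, and until a repetition the answers have their original law. As $m'\to\infty$, the empirical loss is at least half the population loss at every point, with probability tending to one. The proofs in Appendix C give failure probability at least $3/4$, which leaves room for these two exceptions. Adding zero columns makes $d>m'$.

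Now allow at most $B$ calls per iteration. Every $(N,T)$-algorithm can be run in $N+T/B$ such iterations. Under the conditions of Corollary 1, the optimal number of iterations is therefore
$$\tilde\Theta\left(\max\left\{\frac{\kappa^2}B,\ \Big(\frac{\kappa^3}B\Big)^{1/7},\ 1\right\}\right).$$
The first two terms meet at $B=\kappa^{11/6}$.

## 6 Conclusion

We have determined, up to logarithms, the joint iteration and oracle complexity of consistent least squares with two-point feedback in high dimension. For this class the iteration exponent $1/2$ improves to $1/6$ at the optimal number of calls, and no further. The trade-off in dimensions below $\sqrt T$, and the trade-off for methods whose output must have norm $O(R)$, are not determined here.

# APPENDIX

Throughout, $T$ is sufficiently large. The parameters $k$ and $n$ are defined separately in each proof.

## A Auxiliary Facts and Results

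### A.1 Entropy and Fisher information

For probability measures $\mu=\rho\nu$, put
$$\mathcal D=\mathbb E_\mu\ln\rho,\qquad\mathcal I=\mathbb E_\mu\|\nabla\ln\rho\|^2.$$
If $\nu=\mathcal N(0,I/k)$, the Gaussian log-Sobolev inequality gives $\mathcal D\le\mathcal I/(2k)$.

Haar measure on the unitary group $\mathbb U(k')$, with the Frobenius metric, has log-Sobolev constant $6/k'$ [20]. This implies the Poincaré and transport inequalities [21]. For $k'\ge k/2$ the three inequalities give
$$\mathcal D\le\frac6k\mathcal I,\qquad \operatorname{Var}_\nu\varphi\le\frac{12}k\mathbb E_\nu\|\nabla\varphi\|^2,\qquad \mathcal W_2^2(\mu,\nu)\le\frac{24}k\mathcal D,\tag{2}$$
where $\mathcal W_2$ is the Wasserstein distance.

Suppose we observe $Y$, whose likelihood $\pi(y\mid x)$ is positive and locally Lipschitz in $x$. For the Gaussian and binary likelihoods used below, the posterior quantities satisfy
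$$\mathbb E\mathcal D'=\mathcal D+\mathrm{MI}(x;Y),\qquad\mathbb E\mathcal I'=\mathcal I+\mathbb E\|\nabla_x\ln\pi(Y\mid x)\|^2,\tag{3}$$
where $\mathrm{MI}$ is mutual information. The first identity is the chain rule. The second follows by expanding the square, since the score has mean zero given $x$.

### A.2 Two concentration inequalities

Both can be found in [22].

*Matrix Bernstein.* Let $Z$ be a random $k\times k$ matrix with $\|Z\|\le K$ and $\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\le v$. With probability $1-\delta$, the average of $t$ copies is within $C\big(\sqrt{v\ln(2k/\delta)/t}+K\ln(2k/\delta)/t\big)$ of $\mathbb EZ$.

*Matrix deviation.* Let $S$ have $k$ rows and independent $\mathcal N(0,1/k)$ entries. For a set $\mathcal T$ of unit vectors and a standard Gaussian vector $g$,
$$\mathbb E\sup_{v\in\mathcal T}\big|\|Sv\|-1\big|\le Ck^{-1/2}\,\mathbb E\sup_{v\in\mathcal T}|\langle g,v\rangle|.$$

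### A.3 Resolvents

For $0\le z<1$,
$$\{(I-Z)^{-1}:\|Z\|\le z\}=\Big\{X:\Big\|X-\frac I{1-z^2}\Big\|\le\frac z{1-z^2}\Big\}.\tag{4}$$
Indeed, both conditions are equivalent to $(X-I)^*(X-I)\preceq z^2X^*X$. The set (4) is convex, and its elements satisfy $\|X^{-1}\|\le2$ and $\operatorname{Re}X\succeq I/2$.

If $P$ is an orthogonal projector and $P\preceq\alpha\operatorname{Re}X^{-1}$, then
$$X^*PX\preceq\alpha\operatorname{Re}X,\qquad XPX^*\preceq\alpha\operatorname{Re}X,\qquad\|PXP\|\le\alpha.\tag{5}$$
The first two inequalities follow by conjugation. The third follows by applying the first to vectors in the range of $P$.

## B Proof of Theorem 1

We use the notation of Section 3. Let $\chi$ be the indicator of $\{\|h\|\le2,\ \|s\|\le3\}$, and define
$$H=\mathbb E_\xi[\chi hh^\top],\qquad Y=SH^{1/2},\qquad\Sigma=YY^\top,\qquad M=\Sigma+\lambda I,$$
$$\phi(p,q)=\tfrac12\mathbb E_\xi[\chi\,r(p,q)^2]+\tfrac\lambda2\|q\|^2,\qquad F(p)=\min_q\phi(p,q).$$

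**Lemma 1.** *With probability at least $0.9-o(1)$ over $\Pi$ and $S$, the following hold.*

1. $\delta:=\mathbb E_\xi[(1-\chi)(1+\|h\|^2+\|s\|^2)]\le T^{-2}$.
2. *The point $p^\circ=\Pi x^*$ satisfies $\|p^\circ\|\le2$ and $F(p^\circ)\le10/m$.*
3. $\nabla^2F\preceq2\lambda I$ *and* $\|HS^\top M^{-1}\|^2\le2$.

*Proof.* Gaussian norm concentration gives $\mathbb E\delta\le e^{-ck}$ and $\mathbb P(\|p^\circ\|>2)=o(1)$. Also $\mathbb E_\Pi(\langle\Pi a,\Pi x^*\rangle-\langle a,x^*\rangle)^2\le2/m$. Markov's inequality proves the first two claims.

Let $H_0=\mathbb E_\xi hh^\top$. This matrix is independent of $S$, and $\operatorname{tr}H_0\le5$ with probability $1-o(1)$. Let $\mathcal K$ be the image of the unit ball under $H_0^{1/2}$. The unit vectors in $\mathcal K/\sqrt{2\lambda}$ form a set of Gaussian width at most $\sqrt{5/(2\lambda)}=o(\sqrt k)$. By A.2, with probability $1-o(1)$ they all satisfy $\|Sv\|^2\ge1/2$. Hence
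$$\|v\|^2\le2\|Sv\|^2+2\lambda\qquad\text{for all }v\in\mathcal K.$$
Since $H\preceq H_0$, the image of the unit ball under $H^{1/2}$ lies in $\mathcal K$. Therefore $H\preceq2(Y^\top Y+\lambda I)$. It follows that
$$\nabla^2F=H-HS^\top M^{-1}SH=\lambda H^{1/2}(Y^\top Y+\lambda I)^{-1}H^{1/2}\preceq2\lambda I,$$
$$SH^2S^\top=YHY^\top\preceq2(\Sigma^2+\lambda\Sigma)\preceq2M^2.\qquad\square$$

Fix such $\Pi$ and $S$. Replacing every equation with $\chi=0$ by the zero equation changes the run with probability at most $T\delta=o(1)$. We analyze the run after this replacement.

Now $\mathbb EZ=\Sigma$ and $\|Z\|\le12k^2$. The inequality $\mathbb E_u[\langle s,u\rangle^2uu^\top]\preceq3\|s\|^2I$ gives $\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\le Ck$. By matrix Bernstein, with probability $1-o(1)$,
$$\|\hat M-M\|\le\frac{C\ln T}k\le\frac\lambda{10},\qquad\text{and hence}\qquad\|I-M\hat M^{-1}\|\le\frac19.\tag{6}$$
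Fix such an $\hat M$ as well.

**Lemma 2.** *Let $n\ge1$ and $\|p\|\le2$. Let $q_J=\mathrm{Inner}(p)$, and let $\mathbf g$ average $B$ copies of $\mathbf g^p(p,q_J)$. Then*
$$\mathbb E\phi(p,q_J)\le2F(p)+T^{-9},\qquad\|\mathbb E\mathbf g-\nabla F(p)\|\le T^{-8},\qquad\mathbb E\|\mathbf g-\nabla F(p)\|^2\le\sigma F(p)+T^{-8}.$$

*Proof.* Put $e_j=\nabla_q\phi(p,q_j)$. Then $\|e_0\|\le15$ and $\phi(p,q_j)\le F(p)+\|e_j\|^2/(2\lambda)$. The inner step reads
$$e_{j+1}=(I-M\hat M^{-1})e_j-M\hat M^{-1}\zeta_j,$$
where $\zeta_j$ is conditionally centered, with conditional second moment at most $18k\phi(p,q_j)/B$. By (6),
$$\mathbb E\|e_{j+1}\|^2\le\Big(\frac1{81}+\frac{12k}{B\lambda}\Big)\mathbb E\|e_j\|^2+\frac{24k}BF(p).$$
Since $B\ge T^{3/4}$, we have $k/(B\lambda)=o(1)$, so the bracket is at most $1/4$. Thus
$$\mathbb E\|e_J\|^2\le\frac{32k}BF(p)+T^{-10},\qquad\|\mathbb Ee_J\|\le15\cdot9^{-J}\le T^{-10}.$$
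This proves the first claim. Given $q_J$, the vector $\mathbf g$ has mean $\nabla F(p)+HS^\top M^{-1}e_J$ and variance at most $8m\phi(p,q_J)/B$. The other two claims now follow from Lemma 1. $\square$

**Lemma 3.** *If $n\ge1$, then $\mathbb EF(p_n)\le C(1/m+\lambda/n^2+\sigma/n)$.*

*Proof.* Put $\beta=2\lambda$, $A_t=t(t+1)/2$ and $\Delta_t=\mathbf g_t-\nabla F(y_t)$. Smoothness and convexity give
$$A_tF(p_t)\le A_{t-1}F(p_{t-1})+tF(p^\circ)+t\langle\nabla F(y_t),v_t-p^\circ\rangle+\beta\|v_t-v_{t-1}\|^2 .$$
The projection step gives
$$2\eta t\langle\mathbf g_t,v_t-p^\circ\rangle\le\|v_{t-1}-p^\circ\|^2-\|v_t-p^\circ\|^2-\|v_t-v_{t-1}\|^2 .$$
Combine these using Young's inequality and $\beta\le1/(4\eta)$:
$$A_tF(p_t)\le A_{t-1}F(p_{t-1})+tF(p^\circ)+\frac{\|v_{t-1}-p^\circ\|^2-\|v_t-p^\circ\|^2}{2\eta}+\eta t^2\|\Delta_t\|^2-t\langle\Delta_t,v_{t-1}-p^\circ\rangle.$$
A non-negative $\beta$-smooth function satisfies $F(y)\le2F(p)+\beta\|y-p\|^2$. Since $\|y_t-p_{t-1}\|\le8/(t+1)$,
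$$t^2F(y_t)\le8A_{t-1}F(p_{t-1})+64\beta\quad(t\ge2),\qquad F(y_1)=F(0)\le2F(p^\circ)+4\beta .$$
Let $\mathcal M=\max_{t\le n}A_t\mathbb EF(p_t)$. Summing and applying Lemma 2, we obtain
$$\mathcal M\le A_n\big(F(p^\circ)+4T^{-8}\big)+\frac2\eta+\eta\sigma n\big(8\mathcal M+64\beta+2F(p^\circ)\big)+\eta n^3T^{-8}.$$
Since $8\eta\sigma n\le1/2$, the term containing $\mathcal M$ on the right can be absorbed. Division by $A_n$ finishes the proof. $\square$

*Proof of Theorem 1.* Let $x(\hat p,\hat q)$ be the output. If $n\ge1$, then $n\ge c\min\{N,T^{1/6}\}/J$ and $\sigma/n\le CmJ/T$. Lemmas 2 and 3 give
$$\mathbb E\phi(\hat p,\hat q)\le C\Big(\frac{\ln^4T}{N^2T^{1/3}}+\frac{\ln T}{\sqrt T}\Big).\tag{7}$$

If $n<1$, then $N<2(J+1)$. Let $q^*$ minimize $\phi(0,\cdot)$. We have $F(0)\le2F(p^\circ)+8\lambda\le9\lambda$, so $\|q^*\|^2\le18$. Moreover,
$$\hat M(\hat q-q^*)=(M-\hat M)q^*-\zeta,\qquad\mathbb E\|\zeta\|^2\le Ck/T\le\lambda^2,$$
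where $\zeta$ is the error of the batch. By (6), $\|\hat M^{-1}M\hat M^{-1}\|\le2/\lambda$. Hence $\mathbb E\phi(0,\hat q)\le C\lambda$, which again gives (7).

Finally, the Cauchy–Schwarz inequality and $\delta\le\lambda$ show that
$$f(\hat x)\le\phi(\hat p,\hat q)+\tfrac\delta2\big(1+\|\hat p\|^2+\|\hat q\|^2\big)\le2\phi(\hat p,\hat q)+3T^{-2}.$$
Apply Markov's inequality to (7) at ten times the mean. The total failure probability is at most $0.2+o(1)$. $\square$

## C Proof of Theorem 2

It suffices to give a random instance on which every deterministic algorithm fails with probability at least $3/4$. We may choose convenient values of $L$ and $R$ and then rescale. We may also add zero coordinates to increase the dimension.

### C.1 The instance for the first term

Put
$$k=\lceil T^{1/3}\ln^2T\rceil,\qquad\ell=\ln k,\qquad\gamma=\ell^{-3},\qquad n=C_*N,\qquad z=1-1/n,$$
where the absolute constant $C_*\ge2$ is chosen in C.5. In C.1–C.5 we assume
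$$n^4\le k/\ell^3.\tag{8}$$
The other case is covered by the second term.

Let $U,V$ be independent Haar matrices in $\mathbb U(k)$, and fix a unit vector $w\in\mathbb C^k$. For $x=(x_1,x_2)\in\mathbb C^{2k}\cong\mathbb R^{4k}$ define
$$r_U=x_2-zUx_1,\qquad r_V=x_1-w-Vx_2 .$$
A sample consists of a uniformly random type, $U$ or $V$, and a standard Gaussian vector $g\in\mathbb R^{2k}\cong\mathbb C^k$. If $\|g\|^2\le4k$, its loss is $\frac12(\operatorname{Re}g^*r)^2$, where $r$ is the residual of that type. Otherwise its loss is zero. Assumption 1 holds with $L=8k$.

Let $G=(I-zVU)^{-1}$ and $y=Gw$, so that $\|G\|\le n$. Both residuals vanish at $x^*=(y,zUy)$. Since $r_V+Vr_U=G^{-1}(x_1-y)$,
$$f(x)\ge\tfrac18\big(\|r_U\|^2+\|r_V\|^2\big)\ge\frac{\|x_1-y\|^2}{16n^2}.\tag{9}$$

The matrix $VU$ is Haar distributed, so its law is invariant under multiplication by a phase. Expanding $G$ in powers of $VU$ gives $\mathbb EG=I$ and $\mathbb E\|y\|^2=(1-z^2)^{-1}\in[n/2,n]$. As functions of $VU$, the quantities $\|y\|$ and $w^*Gw$ have gradients of norm at most $n\|y\|$ and $n^2$. By (2) and (8),
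$$\mathbb P\big(n/4\le\|y\|^2\le2n\big)=1-o(1),\qquad\mathbb E|w^*Gw|^2\le2,\qquad\mathbb E|k^{-1}\operatorname{tr}G|^2\le2.\tag{10}$$
The last bound follows from the second by averaging over a basis. Assumption 2 thus holds with $R^2=4n$, with probability $1-o(1)$.

### C.2 Regular states

A *state* of $U$ consists of a subspace $K\subset\mathbb C^k$ on which $U$ is known, and a law $\mu=\rho\nu$. Here $\nu$ is the uniform law on the unitary matrices with the known restriction to $K$, and $\rho$ is smooth and positive. This set of matrices is isometric to $\mathbb U(k-\dim K)$, so (2) applies when $\dim K\le k/2$. States of $V$ are defined in the same way.

Let $P$ be the projector onto $K^\perp$. The projector $Q=UPU^*$ is also known. Let $\Xi$ run over an orthonormal basis of the skew-Hermitian matrices satisfying $\Xi=P\Xi P$. The matrices $U\Xi$ form an orthonormal tangent basis, and $\partial_\Xi$ denotes the corresponding derivative. The matrices $\Xi$ are also a complex orthonormal basis of $\{X:X=PXP\}$. Therefore
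$$\sum_\Xi\|X\Xi X'\|_F^2=\|XP\|_F^2\,\|PX'\|_F^2.\tag{11}$$

**Definition 3.** A state is *regular* if

- (R1) $\dim K\le\gamma k$ and $\mathcal D\le\gamma k^2$;
- (R2) $\|\mathbb E_\mu UP\|\le1/4$;
- (R3) $\operatorname{Var}_\mu\varphi\le\frac{32}k\mathbb E_\mu\|\nabla\varphi\|^2+e^{-k}\|\varphi\|_\infty^2$ for every smooth real function $\varphi$.

If $\dim K\le\gamma k$, then $\nu$ itself is regular. In the rest of C.2 and in C.3, the matrices $U,V$ are independent with regular laws, and all expectations refer to these laws.

**Lemma 4.** *Let $F(U)$ be a smooth $k\times k$ matrix function with $\|F\|\le1$. Suppose that $\sum_\Xi(\partial_\Xi F)^*\partial_\Xi F$ and $\sum_\Xi\partial_\Xi F(\partial_\Xi F)^*$ have norm at most $ks^2$ everywhere, where $s\ge1/k$. Then $\|F-\mathbb EF\|\le Cs\ell$ with probability at least $1-k^{-10}$.*

*Proof.* Let $M$ be the Hermitian dilation of $F(U)-F(U')$, where $U'$ is an independent copy of $U$. Choose an odd $p\in[\ell,\ell+2]$. By symmetry, $\mathbb EM^p=0$.

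In an eigenbasis of $M$, the scalar inequality $\big(\frac{\alpha^p-\beta^p}{\alpha-\beta}\big)^2\le\frac{p^2}2(\alpha^{2p-2}+\beta^{2p-2})$ gives
$$\|\partial(M^p)\|_F^2\le p^2\operatorname{tr}\big(M^{2p-2}(\partial M)^2\big).$$
Apply the Efron–Stein inequality and (R3) to the real and imaginary parts of the entries of $M^p$, and then use Hölder's inequality. For $m_p=\mathbb E\operatorname{tr}M^{2p}$ this yields
$$m_p\le64p^2s^2(2k)^{1/p}m_p^{1-1/p}+16k^24^pe^{-k}.$$
For large $k$ it follows that $m_p\le2k(128p^2s^2)^p$. By Jensen's inequality, $\mathbb E\|F-\mathbb EF\|^{2p}\le m_p$. Markov's inequality completes the proof. $\square$

Put $\theta=c_0/\ell^2$ with a small absolute constant $c_0$. Let $\mathcal X\subset\operatorname{ran}Q$ and $\mathcal Y\subset\operatorname{ran}P$ be fixed subspaces of dimension at most $4\theta k$, with projectors $P_{\mathcal X}$ and $P_{\mathcal Y}$. By (11), Lemma 4 applies to $P_{\mathcal X}UP_{\mathcal Y}$ with $s^2=4\theta$. Together with (R2), it gives
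$$\mathbb P\big(\|P_{\mathcal X}UP_{\mathcal Y}\|>1/2\big)\le k^{-10}.\tag{12}$$

**Lemma 5.** *Let $\Omega$ be fixed, with $\|\Omega\|\le1$ and $\|\Omega\|_F^2\le\theta k$. With probability at least $1-k^{-10}$,*
$$P\preceq80\operatorname{Re}(I-\Omega U).$$

*Proof.* Let $\mathcal R$ be spanned by the right singular vectors of $\Omega$ whose singular values exceed $1/2$. Then $\dim\mathcal R\le4\theta k$. Take $\mathcal X=Q\mathcal R$ and $\mathcal Y=P\Omega\mathcal R$, and exclude the event in (12).

For any vector $v$, put $r=(I-\Omega U)v$ and $\alpha=(\|v\|^2-\|\Omega Uv\|^2)^{1/2}$. Then
$$\operatorname{dist}(Uv,\mathcal R)\le2\alpha,\qquad\operatorname{dist}(v,\Omega\mathcal R)\le\|r\|+\alpha.$$
Since $QU=UP$, the same bounds hold for $\operatorname{dist}(UPv,\mathcal X)$ and $\operatorname{dist}(Pv,\mathcal Y)$, respectively. Hence
$$\|Pv\|\le2\alpha+\|P_{\mathcal X}UPv\|\le3\alpha+\|r\|+\tfrac12\|Pv\|.$$
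Thus $\|Pv\|^2\le40(\alpha^2+\|r\|^2)=80\operatorname{Re}v^*r$. $\square$

### C.3 The effect of learning one matrix

We show that, in regular states, learning either matrix completely moves the conditional mean of $y$ by only $O(1)$ on average.

For Lemmas 6 and 7, let $z$ vary in $[0,1-1/n]$. By (4), there are matrices $\Omega_1(U)$ and $\Omega_2(V)$ of norm at most $z$ such that
$$\mathbb E_V(I-zVU)^{-1}=(I-\Omega_1U)^{-1},\qquad\mathbb E_U(I-zUV)^{-1}=(I-\Omega_2V)^{-1}.$$
These definitions are symmetric in $U$ and $V$. Put $\bar\Omega_i=\mathbb E\Omega_i$, $W_i=\Omega_i-\bar\Omega_i$ and
$$\hat G=\mathbb E_VG=(I-\Omega_1U)^{-1},\qquad\check G=\mathbb E_UG=(I-V\Omega_2)^{-1},\qquad\bar G=\mathbb EG.$$

**Lemma 6.** *For $i=1,2$, we have $\|W_i\|\le C/(n\ell^2)$ with probability at least $1-k^{-10}$. In particular, $\mathbb E\|W_i\|\le C/(n\ell^2)$.*

*Proof.* We have $\partial_\Xi G=(G-I)\Xi G$. With $G^\circ=G-\hat G$,
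$$\partial_\Xi\hat G=(\hat G-I)\Xi\hat G+\Gamma_\Xi,\qquad\Gamma_\Xi=\mathbb E_V[G^\circ\Xi G^\circ].\tag{13}$$
When we differentiate $\Omega_1=(I-\hat G^{-1})U^*$, the first term of (13) cancels against the derivative of $U^*$. What remains is
$$\partial_\Xi\Omega_1=\hat G^{-1}\Gamma_\Xi\hat G^{-1}U^*.$$

If $\|Z\|_F=1$, the squared gradient of $\operatorname{tr}(ZG)$ in either matrix is at most $n^4$. By (R3),
$$\operatorname{Var}_U\operatorname{tr}(ZG),\ \operatorname{Var}_V\operatorname{tr}(ZG)\le33n^4/k.\tag{14}$$
By duality, $\|\mathbb E_V[\varphi G^\circ]\|_F^2\le(33n^4/k)\,\mathbb E_V|\varphi|^2$ for every scalar $\varphi$. Extend the $\Xi$ to an orthonormal basis of all matrices, and change this basis to the matrix units. For every unit vector $e$ we obtain
$$\sum_\Xi\|\Gamma_\Xi e\|^2\le\sum_{j=1}^k\big\|\mathbb E_V[(G^\circ e)_jG^\circ]\big\|_F^2\le\frac{33n^6}k.\tag{15}$$
The same argument applies to $\Gamma_\Xi^*$. Since $\|\hat G^{-1}\|\le2$, Lemma 4 applies to $\Omega_1$ with $s=Cn^3/k$. By (8), $s\ell\le C/(n\ell^2)$. The case $i=2$ is symmetric. $\square$

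**Lemma 7.** *With probability at least $1-2k^{-10}$,*
$$P\preceq160\operatorname{Re}(I-\Omega_1U).\tag{16}$$
*The symmetric statement holds for $V$ and $\Omega_2$.*

*Proof.* First suppose that $\|\bar\Omega_1\|_F^2\le\theta k$. Apply Lemma 5 to $\bar\Omega_1$. On the event of Lemma 6,
$$\operatorname{Re}(I-\Omega_1U)\succeq I/n\succeq\|W_1\|I,$$
so $\operatorname{Re}(I-\bar\Omega_1U)\preceq2\operatorname{Re}(I-\Omega_1U)$. This gives (16).

It remains to verify the supposition. We prove that
$$\|\bar\Omega_1\|_F^2\le\theta k\quad\Longrightarrow\quad\|\bar\Omega_2\|_F^2\le\theta k/2.\tag{17}$$
By symmetry, $\max_i\|\bar\Omega_i\|_F^2$ then never lies in $(\theta k/2,\theta k]$. It is continuous in $z$ and vanishes at $z=0$, so it is always at most $\theta k/2$.

**Step 1: an identity for $\bar\Omega_2$.** From $zUG=V^*(G-I)$ we get $z\,\mathbb E_U[UG]=\Omega_2\check G$. Average over $V$, and multiply by $Q$ on the left and $P$ on the right:
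$$Q\bar\Omega_2\bar GP=z\,\mathbb E[UP\hat GP]-Q\,\mathbb E[W_2\check G]P.$$
By Lemma 6, the last term has operator norm at most $C/\ell^2$.

Put $X(U)=(I-\bar\Omega_1U)^{-1}$ and $\Psi(U)=UPX(U)P$. Outside an event of probability $2k^{-10}$, (5) gives $\|PX\|^2\le80n$ and $\|\hat GP\|^2\le160n$. There,
$$\|P(\hat G-X)P\|=\|PX\,W_1U\,\hat GP\|\le C/\ell^2.$$
On the exceptional event this norm is at most $2n$. Therefore
$$\|Q\bar\Omega_2\bar GP\|_F\le\|\mathbb E_\mu\Psi\|_F+C\sqrt k/\ell^2.\tag{18}$$

**Step 2: comparison with the uniform law.** Let $U_\zeta=U(I-P)+\zeta UP$. The function $\zeta\mapsto\Psi(U_\zeta)$ is holomorphic near the closed unit disc and vanishes at $0$. The law $\nu$ is invariant under $U\mapsto U_\zeta$ for $|\zeta|=1$. Hence $\mathbb E_\nu\Psi=0$.

By (2) and (R1), we can couple $U\sim\mu$ and $U'\sim\nu$ so that $\mathbb E\|U-U'\|_F^2\le24\gamma k$. Since $U-U'=Q(U-U')P$,
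$$P\big(X(U)-X(U')\big)P=P\big(X(U)-I\big)P\cdot U^*(U-U')\cdot PX(U')P.$$
Lemma 5 applies to both laws. By (5), the two outer factors have norm at most $81$, except with probability $2k^{-10}$. Outside that event, $\|\Psi(U)-\Psi(U')\|_F\le C\|U-U'\|_F$. Since always $\|\Psi\|_F\le n\sqrt k$, we conclude that $\|\mathbb E_\mu\Psi\|_F\le C\sqrt{\gamma k}$.

**Step 3: removing the projectors.** The ranges of $Q$ and $\bar GP$ have codimension at most $\gamma k$. By (4), the non-zero singular values of $\bar GP$ are at least $1/2$. As $\|\bar\Omega_2\|\le1$, (18) gives
$$\|\bar\Omega_2\|_F^2\le2\gamma k+4\|Q\bar\Omega_2\bar GP\|_F^2\le C\gamma k\le\theta k/2.$$
This proves (17). $\square$

From now on $z=1-1/n$ again.

**Lemma 8.** *We have*
$$\operatorname{Var}(\hat Gw)+\operatorname{Var}(\check Gw)\le C\,\mathbb E\big[|k^{-1}\operatorname{tr}G|^2+|w^*Gw|^2\big].$$

*Proof.* By (R3), (13), (11) and (15),
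$$\operatorname{Var}(\hat Gw)\le\frac{64}k\,\mathbb E\big[\|(\hat G-I)P\|_F^2\,\|P\hat Gw\|^2\big]+\frac{Cn^6}{k^2}+o(1).$$
The middle term is $o(1)$ by (8). On the event (16), inequality (5) and $\operatorname{Re}\hat G\succeq I/2$ give
$$\|(\hat G-I)P\|_F^2\le324\operatorname{Re}\operatorname{tr}\hat G,\qquad\|P\hat Gw\|^2\le160\operatorname{Re}w^*\hat Gw.$$
The complementary event contributes $O(n^4k^{-10})$. The desired bound on $\operatorname{Var}(\hat Gw)$ follows from $2\alpha\beta\le\alpha^2+\beta^2$ and Jensen's inequality. The $o(1)$ terms are absorbed because $|w^*Gw|\ge1/2$.

For $\check G$, let $Q_V$ be the projector $Q$ in the state of $V$. Conjugating the second statement of Lemma 7 by $V$ gives $Q_V\preceq160\operatorname{Re}\check G^{-1}$, with the same probability. Write the tangent vectors at $V$ as $\Xi V$ with $\Xi=Q_V\Xi Q_V$. The derivative of $\check G$ along such a vector is
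$$\check G\Xi(\check G-I)+\mathbb E_U[(G-\check G)\Xi(G-\check G)].$$
The second term obeys (15), now by the bound on $\operatorname{Var}_U$ in (14). The first is bounded through (11) and (5) exactly as above. $\square$

### C.4 Keeping both states regular

We run the algorithm in an auxiliary experiment that reveals additional information. At the start of an iteration, the types of all its calls are revealed. Then $U$ takes a *turn*, and then $V$ takes a turn. We describe the turn of $U$; that of $V$ is identical.

**(a) Answering the calls.** The two residuals of a call have the form $\alpha-U\beta$ and $\alpha'-U\beta'$, with known vectors $\alpha,\beta,\alpha',\beta'$. Choose $k\times2$ matrices $X,Y$ with orthonormal columns such that
$$Q\alpha,Q\alpha'\in\operatorname{ran}X\subset\operatorname{ran}Q,\qquad P\beta,P\beta'\in\operatorname{ran}Y\subset\operatorname{ran}P.$$
Ignoring the truncation of $g$, both answers are known functions of $(I-Q)g$, $X^*g$ and $Y^*U^*g$. The first vector is independent of the other two, and its law does not depend on $U$. The other two form a circular Gaussian vector with covariance
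$$2\begin{pmatrix}I&M\\M^*&I\end{pmatrix},\qquad M=X^*UY.$$
Fix a smooth compactly supported map $\psi$ on $2\times2$ matrices such that $\|\psi\|\le3/4$, and $\psi(M)=M$ when $\|M\|\le1/2$. The experiment draws the three vectors with $\psi(M)$ in place of $M$. It reveals them and computes the answers from them.

After all calls of the turn have been answered, repeat the following steps until neither applies.

**(b) Restoring (R2).** If a unit vector $v\perp K$ satisfies $\|\mathbb E_\mu Uv\|>1/4$, reveal $Uv$ and add $v$ to $K$.

**(c) Restoring (R3).** If a function $\varphi$ with $\|\varphi\|_\infty=1$ violates (R3), reveal a bit that equals $1$ with probability $\frac12+\frac14\varphi(U)$.

To make these choices measurable, take the first violator in a countable dense family. For $\varphi$, use normalized polynomials with rational coefficients.

Each observation depends on the past and on only one of the two matrices. Thus $U$ and $V$ remain conditionally independent, and their conditional laws are states. Assign to a state the potential
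$$\Phi=\mathcal I-\frac k{12}\mathcal D+\frac{k^2}{5000}\dim K .$$
The experiment *halts* as soon as $\Phi_U+\Phi_V>\gamma k^3/5000$.

**Lemma 9.** *Every turn ends almost surely. Unless the experiment has halted, both states are regular between turns. With probability $1-o(1)$, the experiment does not halt and, under a suitable coupling, gives the same answers as the true oracle.*

*Proof.* By (2), whenever $\dim K\le k/2$,
$$\Phi\ge\frac k{12}\mathcal D+\frac{k^2}{5000}\dim K\ge0 .$$
Each step increases $\dim K$ by at most one. So this inequality holds up to and including the halting step, and (R1) holds before halting. We now bound the conditional expected change of $\Phi$ in each step.

**From step (a).** The map $U\mapsto M$ is $1$-Lipschitz, the map $\psi$ is Lipschitz, and the covariance is at least $I/2$. Hence the observation has Fisher information at most an absolute constant $C_1$. By (3), the expected change is at most $C_1$.

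**From step (b).** Split $\mathcal I=\mathcal I_\parallel+\mathcal I_\perp$ according to the directions tangent and normal to the fibers $\{Uv=\mathrm{const}\}$. Let $\bar\rho$ be the average of $\rho$ over each fiber, and let $\mathcal D_v$ be the relative entropy of $\bar\rho\nu$ with respect to $\nu$. Conditioning on $Uv$ gives
$$\mathbb E\mathcal I'=\mathcal I_\parallel,\qquad\mathbb E\mathcal D'=\mathcal D-\mathcal D_v.$$
The fibers are the orbits of right multiplication by the unitary matrices fixing $K+\mathbb Cv$ pointwise. These multiplications are isometries that preserve the splitting, and $\bar\rho$ is constant on fibers. By convexity of $\rho\mapsto\int\|\nabla_\perp\rho\|^2/\rho\,d\nu$, the Fisher information of $\bar\rho\nu$ is at most $\mathcal I_\perp$. Thus (2) gives $\mathcal I_\perp\ge k\mathcal D_v/6$.

The mean of $Uv$ is zero under $\nu$ and has norm above $1/4$ under $\bar\rho\nu$. The transport inequality in (2) therefore gives $\mathcal D_v\ge k/384$. The expected change is
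$$-\mathcal I_\perp+\frac k{12}\mathcal D_v+\frac{k^2}{5000}\le-\frac{k^2}{4608}+\frac{k^2}{5000}<0.$$

**From step (c).** The bit has Fisher information at most $\frac13\mathbb E\|\nabla\varphi\|^2$. By Pinsker's inequality, its mutual information with $U$ is at least $\frac18\operatorname{Var}\varphi$. By (3), the expected change is at most
$$\frac13\mathbb E\|\nabla\varphi\|^2-\frac k{96}\operatorname{Var}\varphi\le-\frac{ke^{-k}}{96}.$$

It follows that
$$\Phi_U+\Phi_V+C_1\big(T-\text{number of answered calls}\big)$$
is a non-negative supermartingale starting at $C_1T$. Steps (b) and (c) decrease its conditional expectation by at least a fixed positive amount, so their expected number is finite. By the maximal inequality, the probability of halting is at most $5000C_1T/(\gamma k^3)=o(1)$.

All the matrices $X,Y$ of a turn are determined at its start, when the state is regular. By (12), the probability that $\psi(M)\ne M$ in some call is at most $Tk^{-10}$. The probability that some $g$ is truncated is at most $Te^{-ck}$. Until one of these events or halting occurs, the answers can be coupled to agree. Since $T\le k^3$, the claim follows. $\square$

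### C.5 The first term

Let $m_j$ be the conditional mean of $y$ after $j$ turns, with no further observations after halting. This is a martingale with $m_0=w$.

In a turn of $U$, the new observations are conditionally independent of $V$. So $m_j$ is a conditional expectation of $\hat Gw$, where $\hat G$ is computed at the start of the turn. Likewise, in a turn of $V$ it is a conditional expectation of $\check Gw$. Lemma 8 therefore bounds the conditional variance of each increment. Averaging this bound over the past and using (10) gives
$$\mathbb E\|m_j-m_{j-1}\|^2\le C,\qquad\text{and hence}\qquad\mathbb E\|m_{2N}\|^2\le CN.$$

Choose a unit vector $e$, determined by the output, such that $\hat x_1\in\mathbb Ce$. If the experiment has not halted, (14) and the Efron–Stein inequality bound the final conditional variance of $e^*y$ by $66n^4/k\le1$. Thus
$$\mathbb E\big[|e^*y|^2;\ \text{no halt}\big]\le C_2N.$$
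The absolute constant $C_2$ does not depend on $C_*$, because the preceding lemmas use only (8). Take $C_*=\max\{2,\lceil80C_2\rceil\}$. By Markov's inequality, (10) and Lemma 9, with probability at least $0.9-o(1)$ the true run satisfies
$$\|\hat x_1-y\|^2\ge\|y\|^2-|e^*y|^2\ge n/8$$
on an instance obeying Assumptions 1 and 2. By (9),
$$f(\hat x)\ge\frac1{128n}=\frac{LR^2}{4096\,kn^2}.\tag{19}$$

### C.6 The second term

Here let $k=\lceil20\sqrt T\rceil$ and $x^*\sim\mathcal N(0,I_k/k)$. Let $a$ be a standard Gaussian vector $g$, replaced by zero if $\|g\|^2>2k$, and let $b=\langle a,x^*\rangle$. With probability $1-o(1)$, the assumptions hold with $L=2k$ and $R=2$, and no sample is truncated. Also $f(x)\ge\|x-x^*\|^2/4$.

For a call $(x,x')$, choose a unit vector $u$ with $x'\in x+\mathbb Ru$. Let $\varrho$ be the distance from $x^*$ to this line. The answers are determined by $\langle g,u\rangle$ and $\langle g,x-x^*\rangle$, whose joint law is that of
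$$\big(\zeta,\ \zeta\langle u,x-x^*\rangle+\varrho\zeta'\big)$$
for independent standard normal $\zeta,\zeta'$. Reveal this pair, with $\varrho$ replaced by $\max\{\varrho,1/4\}$. Its Fisher information about $x^*$ is at most $16\,\mathbb E(\zeta^2+2)=48$. By (3) and the Gaussian log-Sobolev inequality, the transcript has mutual information at most $24T/k\le0.06k$ with $x^*$.

Let $\mathcal B$ be the event that $x^*$ is within $1/4$ of the output or of a queried line. For any fixed line, the probability of being this close is at most $\mathbb P(\chi^2_{k-1}\le k/16)\le e^{-k/2}$. If $x^*$ were independent of the transcript, $\mathcal B$ would therefore have probability at most $(T+1)e^{-k/2}$. Data processing for relative entropy gives
$$\mathbb P(\mathcal B)\le\frac{0.06k+\ln2}{k/2-\ln(T+1)}\le\frac18 .$$
Outside $\mathcal B$, the replacement of $\varrho$ has no effect. Hence, for any number of iterations, with probability at least $7/8-o(1)$,
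$$f(\hat x)\ge\frac1{64}=\frac{LR^2}{512k}\ge\frac{cLR^2}{\sqrt T}.\tag{20}$$

*Proof of Theorem 2.* Both instances have dimension at most $21\sqrt T$. Let $k$ and $n$ be as in C.1. If (8) holds, combine (19) and (20). If (8) fails, then
$$kn^2\ge(k/\ell)^{3/2}\ge\sqrt T,$$
so the first term of the theorem is at most a constant times the second, and (20) suffices. $\square$
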